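# Linear Contextual Bandits Need Negative Weights: Tight Limits on Learning with a Nonnegative Optimization Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson Sampling solves the linear contextual bandit problem with regret $\tilde O(d^{3/2}\sqrt T)$, using one linear optimization over the arms per round. The objectives it optimizes have entries of both signs, whereas many combinatorial algorithms accept only nonnegative weights. In this paper, we show that no efficient algorithm extends this guarantee to such solvers, even when the arms and the unknown parameter are nonnegative.

With polynomially many calls to an $\alpha$-approximate solver for nonnegative weights, the best attainable fraction of the optimal reward is $\tilde\Theta(\alpha/\sqrt d)$. The same threshold holds outside the oracle model. We construct arm sets on which every nonnegative objective can be maximized exactly in polynomial time, yet no efficient learner earns a fraction $d^{-1/2+\epsilon}$ unless $\mathsf{NP}=\mathsf{RP}$. If the learner is also given a barycentric spanner, sublinear regret becomes possible, but the optimal rate is $\Theta(dT^{2/3})$. Hence the $T^{2/3}$ rate of the known reductions from bandit learning to approximation algorithms cannot be improved to $\mathrm{poly}(d)\sqrt T$.

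## 1 Introduction

In the contextual bandit problem with linear payoffs, a learner repeatedly picks a vector $b$ from a set of arms in $\mathbb R^d$. She observes a noisy reward with mean $b^T\mu$, where $\mu$ is unknown. The arms may be cuts, routes or schedules, far too many to list. One then hopes that an efficient algorithm for the case of known $\mu$ can be turned into an efficient learner.

Agrawal and Goyal (2013) showed that Thompson Sampling (TS) provides such a conversion. In each round, TS samples a vector $\tilde\mu$ from a Gaussian posterior with inflated variance and plays the arm that maximizes $b^T\tilde\mu$. Its regret is $\tilde O(d^{3/2}\sqrt T)$ against adaptively chosen arm sets, and it runs in polynomial time whenever linear functions can be optimized over the arms. They asked whether efficient learners must fall short of the information-theoretic rate $d\sqrt T$, and they discussed the use of other priors.

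This conversion asks for more than the ability to solve the problem with known $\mu$. In many applications $\mu$ is nonnegative, and the solver depends on that. Dijkstra's algorithm, minimum cut algorithms, the greedy algorithm for coverage and the Goemans–Williamson algorithm all need nonnegative weights. Gaussian samples do not respect this restriction. It is tempting to clip the samples, or to use a prior supported on the nonnegative orthant.

We show that every such repair fails, and we determine what can still be achieved.

1. With a solver for nonnegative weights, an efficient learner loses a factor $\tilde\Theta(\sqrt d)$ of the *reward*. This holds even for an exact solver, a fixed arm set and noiseless rewards. A sampling algorithm matches the bound.
2. The loss persists when the learner has a full description of the arm set and the code of the solver, unless $\mathsf{NP}=\mathsf{RP}$.
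3. Giving the learner a well-conditioned basis of arms removes the loss, but leaves regret of order $dT^{2/3}$. Exponentially many calls to the solver are then no better than one.

So when "efficiently optimizable" refers to the parameters that can actually occur, the gap between computation and information appears in the exponent of $T$.

## 2 Problem setting and algorithm description

### 2.1 Problem setting

The unknown parameter is $\mu\in\mathbb R^d_+$, with $\|\mu\|\le1$. At time $t=1,\dots,T$, an adaptive adversary chooses a compact set $\mathcal K_t\subset\mathbb R^d_+$ of arms of norm at most $1$. The learner plays $b(t)\in\mathcal K_t$ and observes $r(t)=b(t)^T\mu+\eta_t$, where $\eta_t$ is conditionally $1$-sub-Gaussian. We assume $T\ge2$.

Write $J_t(\theta)=\max_{b\in\mathcal K_t}b^T\theta$, dropping $t$ when the arm set is fixed. For $0<\gamma\le1$, the $\gamma$-regret is
$$\mathcal R_\gamma(T)=\sum_{t=1}^T\big(\gamma J_t(\mu)-b(t)^T\mu\big).$$
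The usual regret is $\mathcal R_1(T)$.

**Definition 1.** For $0<\alpha\le1$, a *nonnegative $\alpha$-oracle* is a map $O_t:\mathbb R^d_+\to\mathcal K_t$, chosen together with $\mathcal K_t$, such that $O_t(\theta)^T\theta\ge\alpha J_t(\theta)$. It is *exact* if $\alpha=1$. An *oracle algorithm* sees the arm set only through the oracle. It plays only arms that the oracle has returned or that it has been given. It may randomize and use unlimited computation.

**Definition 2** (Awerbuch and Kleinberg, 2008). A *barycentric spanner* of $\mathcal K$ is a set of at most $d$ arms such that every arm is a linear combination of them with coefficients in $[-1,1]$.

**Remark 1.** Multiply coordinate $i$ of all arms by $c_i>0$, and divide $\mu_i$ by $c_i$. This changes no reward and maps nonnegative queries to nonnegative queries. We therefore describe each instance in convenient units and normalize it afterwards.

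### 2.2 A sampling algorithm for nonnegative oracles

Let
$$B(t)=I_d+\sum_{\tau<t}b(\tau)b(\tau)^T,\qquad \hat\mu(t)=B(t)^{-1}\sum_{\tau<t}b(\tau)r(\tau),$$
and let $\beta=1+\sqrt{d\ln(1+T/d)+2\ln T}$. The nonnegative part of the confidence ellipsoid is
$$C(t)=\{\theta\in\mathbb R^d_+:\ \|\theta-\hat\mu(t)\|_{B(t)}\le\beta\}.$$
If this set is empty, we replace it by $\{0\}$.

**Algorithm 1.** For $t=1,\dots,T$:

1. For $i=1,\dots,d$, find $\theta^i\in C(t)$ with the largest $i$th coordinate, and call that coordinate $M_i$.
2. Find $\theta^0\in C(t)$ that maximizes $\sum_{i:M_i>0}\ln(\theta_i/M_i+1/\sqrt d)$.
3. *One-call version:* sample $i$ uniformly from $\{0,\dots,d\}$ and play $O_t(\theta^i)$.
   *Full version:* compute $b^i=O_t(\theta^i)$ for all $i$, and play the $b^i$ with the largest $(b^i)^T\theta^i$.

**Computational efficiency.** Besides its oracle calls, each round solves $d+1$ explicit convex programs. As is customary, we treat their solutions as exact.

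### 2.3 Our results

**Theorem 1.** For adaptively chosen arm sets with nonnegative $\alpha$-oracles:

- The full version of Algorithm 1 has $\mathbb E\,\mathcal R_\gamma(T)=O(d\sqrt T\ln T)$ for $\gamma=\alpha/(2\sqrt d)$.
- The one-call version has $\mathbb E\,\mathcal R_\gamma(T)=O(d^{3/2}\sqrt T\ln T)$ for $\gamma=\alpha^2/(2\sqrt d)$.

The fraction $\alpha/\sqrt d$ is optimal up to the square root of a logarithm.

**Theorem 2.** Let an oracle algorithm make at most $Q\ge1$ calls in total. Put $\ell=\lceil\ln(dQ/\alpha)\rceil$, and suppose $d\ge2\ell\ge2$. Then there is an instance with a fixed set of at most $d/2+2$ arms, a nonnegative $\alpha$-oracle and noiseless rewards, on which $J(\mu)\ge1/(6\sqrt\ell)$ and
$$\mathbb E\sum_{t=1}^Tb(t)^T\mu\ \le\ 12\,\alpha\sqrt{\ell/d}\cdot TJ(\mu).$$

**Corollary 1.** Consider any rule that chooses $\tilde\mu(t)\in\mathbb R^d_+$ from past plays and rewards, and plays the first arm that maximizes $b^T\tilde\mu(t)$. This includes TS with clipped samples, and TS with any prior on $\mathbb R^d_+$ and any likelihood. If $\ell=\lceil\ln(dT)\rceil\le d/576$, the rule has expected regret at least $T/(12\sqrt\ell)$ on some fixed set of at most $d$ arms.

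The next theorem does not use the oracle model.

**Theorem 3.** For every $0<\epsilon\le1/2$, there is a class of finite arm sets, with descriptions of length $\mathrm{poly}(d)$, that has the following properties.

- **(a)** A deterministic polynomial-time algorithm, given a description and a rational $\theta\ge0$, returns an arm that maximizes $b^T\theta$.
- **(b)** Let $\gamma=d^{-1/2+\epsilon}$ and $c>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no learner that is given the description and runs in time $\mathrm{poly}(d,T)$ guarantees $\mathbb E\,\mathcal R_\gamma(T)\le\mathrm{poly}(d)\,T^{1-c}$. This holds for a fixed arm set and noiseless rewards.

**Theorem 4.** Suppose that the arm set is fixed and that the learner is given a barycentric spanner.

- **(a)** One call to a nonnegative $\alpha$-oracle suffices for $\mathbb E\,\mathcal R_\alpha(T)\le6\,dT^{2/3}$.
- **(b)** Let $d\ge100$ and $T\ge d^5$. Every oracle algorithm that makes at most $e^{d/40}$ calls has $\mathbb E\,\mathcal R_1(T)\ge dT^{2/3}/300$ on some instance with at most $d+1$ arms, an exact nonnegative oracle and standard Gaussian noise.
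- **(c)** There is a class of arm sets with property (a) of Theorem 3 on which, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner guarantees expected regret $\mathrm{poly}(d)\,T^{2/3-c}$ for any $c>0$.

**Remark 2.** Part (b) extends to every $\alpha<1$. Add the arms $b/\alpha$, which the oracle never returns, and then multiply all arms by $\alpha$. The same proof gives $\mathbb E\,\mathcal R_\alpha(T)\ge\alpha dT^{2/3}/300$, with spanner coefficients bounded by $1/\alpha$.

### 2.4 Related work

**Oracles for objectives of both signs.** Without computational limits, regret $\tilde O(d\sqrt T)$ is attainable (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Jin (2026) gives nearly optimal rates for finitely many adaptively chosen arms. With an exact oracle for all objectives, Dani et al. (2008) and Agrawal and Goyal (2013) obtain $\tilde O(d^{3/2}\sqrt T)$. For a fixed arm set, Gopalan (2026) obtains $O(d\sqrt T)$ with one call per round.

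The lower bounds of Hamidi and Bayati (2020) and Jaiswal et al. (2026) concern particular samplers and the choice of their variance. Ours apply to all algorithms that use a nonnegative oracle.

**Oracles for restricted objectives.** The closest work is by Kakade, Kalai and Ligett (2009). They convert approximation algorithms into online algorithms with $\alpha$-regret $O(\sqrt T)$ under full information, and $O(T^{2/3})$ under bandit feedback when a barycentric spanner is given. They also show that the spanner cannot simply be dropped, by an example with two arms and weights in a circular cone. The idea of an arm that the oracle returns on very few queries is theirs.

On the orthant, two arms do not suffice for an exact oracle, because coordinate queries expose an undominated second arm. Theorems 1–3 treat the orthant, identify the attainable fraction of the reward, and remove the black-box assumption.

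Garber (2017) and Hazan, Hu, Li and Li (2018) reduced the number of oracle calls, but their bandit regret remained of order $T^{2/3}$. The latter authors asked for an efficient algorithm with $\tilde O(\sqrt T)$ regret. Theorem 4 and Remark 2 rule this out if regret and running time are to be polynomial in $d$, even for stochastic rewards. Part (a) of that theorem is the standard explore-then-commit argument, included to show tightness. When each coordinate of the reward is observed separately, approximation oracles do suffice (Chen et al., 2013).

**Techniques.** Hiding a random set of size about $\sqrt d$ behind a budget constraint is familiar from value-query lower bounds (Mirrokni et al., 2008; Goemans et al., 2009). Lemma 1 is a form of the domination argument of Bertsimas and Goyal (2012) in robust optimization. Encoding $\mathsf{NP}$ witnesses by list-decodable codes goes back at least to Kumar and Sivakumar (1999). Our outer code is that of Parvaresh and Vardy (2005), analyzed as in Guruswami, Umans and Vadhan (2009).

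## 3 Regret analysis: Proofs of Theorems 1–4

### 3.1 Challenges and proof outline

Suppose the learner knows the rewards of some *public* arms exactly. The nonnegative parameters consistent with these rewards form a polytope, and $\mu$ may be one of its exponentially many vertices. TS explores by sampling far outside this polytope. A nonnegative oracle prevents that, because every facet of the polytope comes from a sign constraint.

We choose public arms for which the polytope is $\{y\in[0,1]^m:\sum_iy_i=k\}$, with $k\approx\sqrt m$. The upper bounds $y_i\le1$ are enforced by slack coordinates. A random vertex has inner product $k$ with itself, but only about $1$ with any fixed point of the polytope. So a *hidden* arm in the direction of that vertex can be about $k$ times better than the public arms, and still lose to them on every query. This gives Theorem 2. Lemma 1 shows that no convex set is substantially worse.

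For Theorem 3, the hidden arms encode the satisfying assignments of a formula. The difficulty is that an efficient solver must find a hidden arm whenever one beats the public arms. This is a decoding problem, and it has to be solved from very low agreement. Parvaresh–Vardy codes tolerate such low agreement, but their alphabet is too large to give each symbol its own coordinate.

We therefore nest the construction along a tree of constant depth. At each node, a random table maps a symbol to a small set of children, and this table can be decoded by brute force. We show that a hidden arm can win only if this local decoding succeeds at many nodes.

For Theorem 4, we shrink the hidden structure to scale $\Delta$ and make the informative spanner arms costly. The learner must then either pay about $d/\Delta^2$ to find the hidden arm, or lose about $d\Delta$ in every round.

### 3.2 Proof of Theorem 1

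**Lemma 1.** For every $b\in\mathbb R^d_+$ and $\theta\in C(t)$, the points of Algorithm 1 satisfy
$$b^T\theta\le2\sqrt d\,\max_{0\le i\le d}b^T\theta^i.$$

The proof is in Appendix A.2.

Let $s_t(b)=\|b\|_{B(t)^{-1}}$ and $b^i=O_t(\theta^i)$. By Lemma 6, with probability at least $1-1/T$ we have $\mu\in C(t)$ for all $t$. The complementary event adds at most $1$ to the expected regret, so assume that $\mu\in C(t)$. For $\theta,\theta'\in C(t)$, the Cauchy–Schwarz inequality gives
$$|b^T(\theta-\theta')|\le2\beta s_t(b).\tag{1}$$
Applying Lemma 1 to $\mu$ and the optimal arm, we get an index $j$ with
$$(b^j)^T\theta^j\ge\alpha J_t(\theta^j)\ge\frac{\alpha}{2\sqrt d}J_t(\mu).\tag{2}$$

For the full version, (1) and (2) give
$$b(t)^T\mu\ge\frac{\alpha}{2\sqrt d}J_t(\mu)-2\beta s_t(b(t)).$$
By Lemma 6, $\sum_ts_t(b(t))\le\sqrt{2dT\ln(1+T/d)}$, which proves the first claim.

For the one-call version, we compare with an arm that is played with probability at least $1/(d+1)$, following the unsaturated-arm argument of Agrawal and Goyal. Let $\bar s_t=\max_is_t(b^i)$. For every $i$,
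$$(b^i)^T\mu\ \ge\ \alpha(b^j)^T\theta^i-2\beta\bar s_t\ \ge\ \alpha(b^j)^T\theta^j-4\beta\bar s_t\ \ge\ \frac{\alpha^2}{2\sqrt d}J_t(\mu)-4\beta\bar s_t.$$
Given the history and $O_t$, the mean of $s_t(b(t))^2$ is at least $\bar s_t^2/(d+1)$. Hence
$$\mathbb E\sum_t\bar s_t\le\sqrt{2d(d+1)T\ln(1+T/d)},$$
which proves the second claim. ∎

**Remark 3.** Suppose the $\alpha$-oracle also accepts objectives of both signs. Run the full version on the $2d$ points $\hat\mu(t)\pm\beta\sqrt d\,B(t)^{-1/2}e_i$ of Dani et al. (2008). Their convex hull contains $\mu$, so the same argument gives $\mathbb E\,\mathcal R_\alpha(T)=\tilde O(d^{3/2}\sqrt T)$. Thus it is the sign restriction that causes our lower bounds.

### 3.3 Proof of Theorem 2

Let $q=\lfloor\sqrt{d/(2\ell)}\rfloor$, $k=\ell q$ and $m=kq\le d/2$. We use two blocks of $m$ coordinates, each indexed by $[k]\times[q]$, and set any remaining coordinates to zero. Draw $\sigma\in[q]^k$ uniformly, and let $z_\sigma=\sum_ie_{i,\sigma_i}$. The instance is as follows.

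- The parameter is $\mu_\sigma=(z_\sigma,\mathbf 1-z_\sigma)$.
- The public arms are $(\mathbf 1/k,0)$ and the $m$ vectors $(e_{ij},e_{ij})$. Each has reward $1$, for every $\sigma$.
- The hidden arm is $b_\sigma=(z_\sigma/(3\alpha\ell),0)$. Its reward is $q/(3\alpha)$.

Let $J_0(\theta)$ be the largest value of a public arm under $\theta$. Call $\theta$ *revealing* if $\alpha\,b_\sigma^T\theta>J_0(\theta)$. The oracle returns $b_\sigma$ on revealing queries, and the first best public arm otherwise. This is a nonnegative $\alpha$-oracle.

**Lemma 2.** A fixed $\theta\ge0$ is revealing with probability at most $e^{-\ell}$.

*Proof.* Let $y$ be the first block of $\theta$. If $J_0(\theta)=0$, then $y=0$ and $\theta$ is not revealing. Otherwise, scale so that $J_0(\theta)=1$. Since the second block is nonnegative, $y_{ij}\le1$ for all $i,j$. Also $\sum_{ij}y_{ij}\le k$.

Thus $z_\sigma^Ty$ is a sum of independent $[0,1]$-valued variables, and its mean is at most $k/q=\ell$. By Lemma 7, it exceeds $3\ell$ with probability at most $e^{(e-4)\ell}\le e^{-\ell}$. ∎

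Run the algorithm against the oracle that always returns the first best public arm. This run is independent of $\sigma$, and it agrees with the true run until the first revealing query. By Lemma 2, the hidden arm is ever returned with probability at most $Qe^{-\ell}\le\alpha/d$. So for some $\sigma$, the expected fraction of the optimal reward that the algorithm earns is at most
$$\frac{3\alpha}q+\frac\alpha d\le\frac{4\alpha}q\le12\,\alpha\sqrt{\ell/d}.$$

To normalize, apply Remark 1 with factors $\sqrt{2k}$ and $\sqrt{2m}$ on the two blocks. Then multiply all arms by $\alpha/(2\sqrt m)$. All norms are now at most $1$, and the hidden arm has reward $q/(6\sqrt m)=1/(6\sqrt\ell)$. ∎

Corollary 1 is the case $\alpha=1$ and $Q=T$, with the hidden arm listed last.

### 3.4 Proof of Theorem 3

Fix $H=\lceil2/\epsilon\rceil$ and $g=4H+6$. Let $\varphi$ be a 3-CNF formula with $n$ variables. Let $h$ be the least power of two with $h\ge gn$, and put $q=h^2$. Let $\mathbb F$ be the field with $q^{2H}$ elements, and set
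$$\Sigma=\mathbb F^g,\qquad\Lambda=\log_2|\Sigma|+5,\qquad L=q^2\Lambda^H,\qquad V=q^H/L.$$
For fixed $\epsilon$, the size of $\Sigma$ is polynomial in $n$, and $\Lambda=O(\log n)$.

**Definition 3.** A *table* assigns to each symbol $\sigma\in\Sigma$ a set $S_\sigma\subset[q]^2$ of size $q$. It is *good* if, for every $y\in[0,1]^{q\times q}$ with total sum at most $q$, fewer than $q^3$ symbols satisfy $\sum_{c\in S_\sigma}y_c>\Lambda$.

**Lemma 3.** If the sets $S_\sigma$ are the graphs of independent uniformly random functions $[q]\to[q]$, the table is good with probability at least $1-4^{-q^3}$.

The proof is in Appendix A.3.

Take the complete tree of depth $H$ in which each internal node has $q^2$ children, labelled by $[q]^2$. There is a coordinate vector $e_u$ for each leaf $u$, and a slack coordinate vector $e'_c$ for each node $c$ other than the root. Thus $q^{2H}\le d\le3q^{2H}$.

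**Definition 4** (Public arms). For a leaf $u$, let $P_u=\{e_u\}$. For an internal node $v$, with $c$ ranging over its children, let
$$P_v=\bigcup_c\{p+e'_c:\ p\in P_c\}\ \cup\ \Big\{\tfrac1q\sum_cp_c:\ p_c\in P_c\Big\}.$$
The public arms are the elements of $P_{\rm root}$.

For $\theta\ge0$, let $J_v=\max_{p\in P_v}p^T\theta$. These values and their maximizers can be computed from the leaves upward, since
$$J_v=\max\Big\{\max_c\,(J_c+\theta^Te'_c),\ \tfrac1q\sum_cJ_c\Big\}.$$
In particular,
$$0\le J_c\le J_v,\qquad\sum_cJ_c\le qJ_v.\tag{3}$$

Fix an irreducible polynomial $\Pi\in\mathbb F[Y]$ of degree $n$. There are fewer than $q^{2H}$ internal nodes, so we can give them distinct labels $y_v\in\mathbb F$.

**Definition 5** (Hidden arms). For $w\in\{0,1\}^n$, let $f=\sum_iw_iY^{i-1}$ and $f_j=f^{h^j}\bmod\Pi$. The symbol of $w$ at an internal node $v$ is
$$\sigma_v(w)=\big(f_0(y_v),\dots,f_{g-1}(y_v)\big).$$
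The root is *selected*. A child of $v$ is selected if $v$ is selected and the child's label lies in $S_{\sigma_v(w)}$. Let $\chi(v)\in\{0,1\}$ indicate whether $v$ is selected, and put
$$z_w=\sum_{u\text{ leaf}}\chi(u)e_u,\qquad\mu_w=z_w+\sum_{c\ne\rm root}\big(\chi(\mathrm{parent}(c))-\chi(c)\big)e'_c.$$
The hidden arms are the vectors $z_w/L$ for which $w$ satisfies $\varphi$.

Our class consists of these arm sets, over all formulas and all good tables. A description lists $\varphi$, the table, the field, $\Pi$ and the labels. All entries of the arms and of $\mu_w$ lie in $[0,1]$, so dividing both by $d$ normalizes the instance. We work in the original units, in which rewards are larger by a factor $d^2$.

**Lemma 4.** For every $w$, each public arm has reward $1$ under $\mu_w$. Each hidden arm has reward at most $V$, and $(z_w/L)^T\mu_w=V$.

*Proof.* We show by induction that $p^T\mu_w=\chi(v)$ for all $p\in P_v$. This is clear at the leaves. An arm $p+e'_c$ has value $\chi(c)+(\chi(v)-\chi(c))=\chi(v)$. An arm $\frac1q\sum_cp_c$ has value $\frac1q\sum_c\chi(c)=\chi(v)$. The other claims hold because each $z_w$ has exactly $q^H$ ones. ∎

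The next lemma is the main step.

**Lemma 5.** Given a good table and a rational $\theta\ge0$, one can compute in deterministic polynomial time a list that contains every $w\in\{0,1\}^n$ with $z_w^T\theta>LJ_{\rm root}$.

*Proof.* Call a symbol $\sigma$ *heavy at $v$* if $\sum_{c\in S_\sigma}J_c>\Lambda J_v$, where the children of $v$ are identified with their labels. If $J_v=0$, no symbol is heavy at $v$. Otherwise, by (3), Definition 3 applies to $y_c=J_c/J_v$. Hence the set $U$ of symbols that are heavy at some node satisfies
$$|U|<q^{2H+3}=h^g.$$
We find $U$ by trying all nodes and all symbols.

Next, solve a linear system to find a nonzero $G\in\mathbb F[Z_0,\dots,Z_{g-1}]$ that vanishes on $U$ and has degree below $h$ in each variable. It exists because there are $h^g$ coefficients. The polynomial
$$G^*(Z)=G(Z,Z^h,\dots,Z^{h^{g-1}})$$
has degree below $h^g$. It is nonzero, because distinct monomials of $G$ give distinct powers of $Z$. Find its roots in the field $\mathbb F[Y]/\Pi$, which takes deterministic polynomial time in characteristic two (Berlekamp, 1970). Output the roots whose coefficients lie in $\{0,1\}$.

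Now fix $w$. Let $a_j$ count the selected internal nodes $v$ of depth $j$ at which $\sigma_v(w)$ is heavy. There are two cases.

*Case 1: $\sum_ja_j\ge q$.* The polynomial $G(f_0(Y),\dots,f_{g-1}(Y))$ vanishes at $q$ distinct points $y_v$. Its degree is at most $g(h-1)(n-1)<q$, so it is zero. Reducing modulo $\Pi$ gives $G^*(f)=0$, so $w$ is on the list.

*Case 2: $\sum_ja_j\le q-1$.* Let $W_j$ be the sum of $J_v$ over the selected nodes of depth $j$. Then $W_0=J_{\rm root}$ and $W_H=z_w^T\theta$. Consider a selected node $v$ of depth $j<H$. If $\sigma_v(w)$ is not heavy at $v$, the selected children of $v$ contribute at most $\Lambda J_v$ to $W_{j+1}$. If it is heavy, they contribute at most $qJ_v\le qJ_{\rm root}$, by (3). Therefore
$$W_{j+1}\le\Lambda W_j+qa_jJ_{\rm root}.$$
Iterating this inequality,
$$z_w^T\theta\le\Lambda^H\big(1+q(q-1)\big)J_{\rm root}\le LJ_{\rm root}.$$

So every $w$ with $z_w^T\theta>LJ_{\rm root}$ falls under Case 1. ∎

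**Proof of part (a).** Compute the best public arm and the list of Lemma 5. Discard the assignments that violate $\varphi$. Every hidden arm that beats the public arms remains, so the best remaining candidate is an exact maximizer.

**Proof of part (b).** Since $d\le3q^{2H}$ and $2H\epsilon\ge4$,
$$\gamma V\ge\frac{q^{2H\epsilon-2}}{2\Lambda^H}\ge\frac{q^2}{2\Lambda^H}\ge3$$
for all large $n$. In particular, $V\ge3$.

Suppose a learner as in (b) exists. Choose $T=\mathrm{poly}(d)$ so large that its regret bound, in our units, is at most $T$. Given $\varphi$, proceed as follows.

1. Sample a table, and construct $\mathbb F$ and $\Pi$ in polynomial time (Shoup, 1990).
2. Run the learner for $T$ rounds, answering every play with the reward of a public arm.
3. For each arm $b$ that it plays, apply Lemma 5 with $\theta=b$. Accept if some list contains a satisfying assignment.

We stop any computation that exceeds its polynomial time bound. An unsatisfiable formula is never accepted.

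Suppose that $w$ satisfies $\varphi$ and the table is good. By Lemma 4, the simulation agrees with a true run under $\mu_w$, up to and including the first choice of a hidden arm. Let $p$ be the probability that a hidden arm is chosen. The expected reward of the true run is at most $T(1+pV)$. By the regret bound, it is at least $\gamma VT-T\ge2T$. Hence $p\ge1/V\ge1/d$.

Suppose that a hidden arm $z_{w'}/L$ is played. For $\theta=z_{w'}\le\mu_{w'}$, Lemma 4 gives $J_{\rm root}\le1$, whereas $z_{w'}^T\theta=q^H>L$. The condition of Lemma 5 is invariant under scaling of $\theta$, so $w'$ is on the list and we accept. Repeating the procedure $O(d)$ times puts 3-SAT in $\mathsf{RP}$. ∎

### 3.5 Proof of Theorem 4

**Part (a).** Play each spanner arm $x_i$ for $n=\lceil T^{2/3}\rceil$ rounds, and let $\hat m_i$ be its average reward. If the horizon ends first, the regret is at most $dn$. Otherwise, $\xi=\sum_i|\hat m_i-x_i^T\mu|$ satisfies $\mathbb E\xi\le d/\sqrt n$.

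Choose $\theta\ge0$ to minimize $\sum_i|\hat m_i-x_i^T\theta|$, and play $O(\theta)$ from then on. We have $\sum_i|x_i^T(\theta-\mu)|\le2\xi$, so $|b^T(\theta-\mu)|\le2\xi$ for every arm $b$. Hence $O(\theta)^T\mu\ge\alpha J(\mu)-4\xi$, and
$$\mathbb E\,\mathcal R_\alpha(T)\le dn+4dT/\sqrt n\le6\,dT^{2/3}.$$

**Part (b).** Let $k=\lfloor(d-1)/2\rfloor\ge0.49d$ and $\Delta=T^{-1/3}$. We use coordinates $e_0$ and $e_i,e'_i$ for $i\in[k]$. For uniformly random $\sigma\in\{0,1\}^k$, let
$$z_\sigma=\sum_i\big(\sigma_ie_i+(1-\sigma_i)e'_i\big),\qquad\mu_\sigma=\tfrac12e_0+\Delta z_\sigma.$$
The arms are as follows. All but the last are public.

| Arm | Mean reward |
|---|---|
| $e_0$ | $1/2$ |
| $p_i=e_0+\frac{3k}4(e_i+e'_i)$, for $i\in[k]$ | $1/2+3k\Delta/4$ |
| the *probes* $e_i$, for $i\in[k]$ | $\sigma_i\Delta$ |
| the hidden arm $e_0+z_\sigma$ | $1/2+k\Delta$ |

The public arms form a barycentric spanner, because
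$$e_0+z_\sigma=\Big(1-\tfrac4{3k}\sum_i(1-\sigma_i)\Big)e_0+\sum_i(2\sigma_i-1)e_i+\tfrac4{3k}\sum_i(1-\sigma_i)p_i.$$
To normalize, apply Remark 1 with factor $1/\sqrt2$ on $e_0$ and $1/(2k)$ elsewhere. The arms then have norm at most $1$. Also $\|\mu_\sigma\|^2=\frac12+4k^3\Delta^2\le1$, since $T\ge d^5$.

The oracle returns the first best public arm, unless the hidden arm is strictly better. Such a revealing query must satisfy
$$z_\sigma^T\theta>\tfrac{3k}4\max_i(\theta_i+\theta'_i).$$
This is impossible if the maximum is zero, so scale it to $1$. Then $z_\sigma^T\theta$ is a sum of $k$ independent $[0,1]$-valued variables, with mean at most $k/2$. By Lemma 7, a fixed query is revealing with probability at most $e^{-k/8}$.

Let $n=\lfloor k/(32\Delta^2)\rfloor$. Run the algorithm with an oracle that always returns the first best public arm, and stop just before its $(n+1)$st probe. Let $P$ be the joint law of $\sigma$ and this transcript. Let $P_0$ be the corresponding law when all probes have mean zero. Let $A$ be the event that the transcript contains a revealing query.

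Under $P_0$, the transcript is independent of $\sigma$. Hence
$$P_0(A)\le e^{d/40}e^{-k/8}\le e^{-k/16}.$$
By the chain rule, $\mathrm{KL}(P\|P_0)\le n\Delta^2/2\le k/64$. Lemma 8 now gives
$$P(A)\le\frac{k/64+\ln2}{k/16}\le\frac12.$$

Outside $A$, the true run agrees with the stopped run, and one of two things happens.

- The algorithm plays $n+1$ probes. Each costs at least $1/2$, so the regret is at least $kT^{2/3}/64$.
- The algorithm never sees the hidden arm. Its regret is then at least $Tk\Delta/4=kT^{2/3}/4$.

So for some $\sigma$, the expected regret is at least $kT^{2/3}/128\ge dT^{2/3}/300$.

**Part (c).** Take an arm set $\mathcal K$ from Section 3.4 with $\epsilon=1/2$. Add a coordinate $e_0$, and let $D=d+1$. The new arms are the vectors $e_0+b$ for $b\in\mathcal K$, together with the $D$ unit vectors. The unit vectors form a barycentric spanner, and nonnegative objectives can still be maximized in polynomial time.

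Suppose that $w$ satisfies $\varphi$. Let $T$ be a cube, $\Delta=T^{-1/3}$ and $\mu=e_0+\Delta\mu_w$. Divide the arms and $\mu$ by $D$, and let rewards take the values $\pm1$. Call the unit vectors other than $e_0$ probes. A probe has mean in $[0,\Delta/D^2]$ and costs at least $1/D^2$. Every other arm that is not hidden has a mean that does not depend on $w$, and costs at least $\Delta/D^2$.

So the regret is at least $T^{2/3}/D^2$, unless a hidden arm is played before $T^{2/3}$ probes have been played. Suppose a learner has expected regret $\mathrm{poly}(d)\,T^{2/3-c}$. By Markov's inequality, for a suitable $T=\mathrm{poly}(d)$, it plays a hidden arm that early with probability at least $0.9$.

Now simulate the learner without knowing $w$, answering each probe by a fair sign. A sign with mean $x$ has divergence at most $x^2$ from a fair sign. Up to the first hidden arm or $T^{2/3}$ probes, the total divergence is therefore at most $T^{2/3}\Delta^2/D^4=D^{-4}$. By Pinsker's inequality, the simulated learner plays a hidden arm with probability at least $0.8$. As in Section 3.4, this arm yields a satisfying assignment. ∎

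**Remark 4** (Costs). For minimization, no finite approximation factor is attainable in polynomial time unless $\mathsf{NP}=\mathsf{RP}$. In the notation of part (b), take the public arms $e_i+e'_i$, and the hidden arms $z_\sigma$ for which $\sigma$ satisfies a given formula.

If $z_\sigma^T\theta<\min_i(\theta_i+\theta'_i)$, then $\sigma$ differs in at most one place from the assignment that picks a cheaper coordinate in each pair. So nonnegative objectives are easy to minimize. Under $\mu=\mathbf 1-z_\sigma$, however, every public arm costs $1$ and $z_\sigma$ costs $0$. The simulation of Section 3.4 turns any learner with total cost $\mathrm{poly}(d)\,T^{1-c}$ into an algorithm for satisfiability.

## 4 Conclusions

The efficiency of Thompson Sampling depends on optimizing for parameters that may be known to be impossible, and no other efficient algorithm avoids this need. With a solver for nonnegative weights only, the attainable fraction of the optimal reward is $\tilde\Theta(\alpha/\sqrt d)$. With an exact solver and a barycentric spanner, the optimal regret is $\Theta(dT^{2/3})$. These results do not address the $\sqrt d$ gap that Agrawal and Goyal noted for solvers that accept all objectives.

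Several questions remain. Theorems 1 and 2 differ by the square root of a logarithm, and we do not know whether the factor $\alpha^2$ is necessary with one call per round. Our hard arm sets are also built for the purpose. Some natural ones are easy: if an arm set is closed under setting coordinates to zero, a nonnegative oracle can simulate one for objectives of both signs. It would be interesting to know which classical combinatorial problems exhibit the gaps found here.

## Appendix A

### A.1 Some standard inequalities

**Lemma 6** (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11). In the setting of Section 2, with probability at least $1-1/T$, we have $\|\hat\mu(t)-\mu\|_{B(t)}\le\beta$ for all $t\le T$. Moreover, every run satisfies
$$\sum_{t=1}^T\|b(t)\|^2_{B(t)^{-1}}\le2d\ln(1+T/d).$$

**Lemma 7** (Chernoff; Hoeffding). Let $X$ be a sum of $k$ independent $[0,1]$-valued variables, with $\mathbb EX\le m$. For $x\ge0$,
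$$\Pr(X\ge x)\le e^{(e-1)m-x},\qquad\Pr(X\ge m+x)\le e^{-2x^2/k}.$$

**Lemma 8** (Fano). For probability measures $P,P_0$ and an event $A$,
$$P(A)\ln\frac1{P_0(A)}\le\mathrm{KL}(P\|P_0)+\ln2.$$

### A.2 Proof of Lemma 1

Coordinates with $M_i=0$ vanish on $C(t)$, so we ignore them. Put
$$a=\frac1{\sqrt d},\qquad u_i=\frac{\theta_i}{M_i},\qquad u^0_i=\frac{\theta^0_i}{M_i},\qquad\lambda_i=\frac{u_i+a}{u_i^0+a}.$$
The first-order optimality condition at $\theta^0$ is $\sum_i(u_i-u_i^0)/(u_i^0+a)\le0$. Hence $\sum_i\lambda_i\le d$.

We claim that $u_i\le u_i^0/a+a\lambda_i$. If $u_i^0\ge a$, this holds because $u_i\le1$. Otherwise,
$$u_i-\frac{u_i^0}a\le u_i\Big(1-\frac{u_i^0}a\Big)\le\lambda_i(a+u_i^0)\Big(1-\frac{u_i^0}a\Big)\le a\lambda_i.$$
Multiply the claim by $b_iM_i$ and sum over $i$. Since $b$ and $\theta^i$ are nonnegative, $b_iM_i\le b^T\theta^i$. Therefore
$$b^T\theta\le\sqrt d\,b^T\theta^0+\frac1{\sqrt d}\sum_i\lambda_i\,b^T\theta^i\le2\sqrt d\max_{0\le i\le d}b^T\theta^i.\qquad∎$$

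### A.3 Proof of Lemma 3

Round the entries of $y$ down to multiples of $1/q$. This changes the sum over any $S_\sigma$ by at most $1$. It leaves at most $(q+1)^{q^2}\le2^{q^3}$ vectors to consider.

Fix a rounded vector. Its sum over $S_\sigma$ is a sum of $q$ independent $[0,1]$-valued variables, with mean at most $1$. By Lemma 7, this sum exceeds $\Lambda-1$ with probability
$$p\le e^{e-\Lambda}\le\frac1{8|\Sigma|}.$$
The sets $S_\sigma$ are independent. So the probability that at least $q^3$ symbols exceed $\Lambda-1$ is at most $(|\Sigma|p)^{q^3}\le8^{-q^3}$. A union bound over the rounded vectors completes the proof. ∎
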